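# Irreducibility of Correlation Induction: Tight Depth Bounds for Top-k Hyperedges in Sum-Aggregating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph backbones such as Vision Correlator (ViC) let each anchor select its $k$ highest-scoring tokens as a hyperedge. They are claimed to be more expressive than pairwise message passing of comparable scale, but the existing separation concerns one layer and a fixed hypergraph. We settle the question for input-dependent induction, against deterministic pairwise networks with sum aggregation and piecewise analytic local maps. These networks may use auxiliary vertices, edge attributes, discrete dynamic routing and exact real arithmetic. With $N$ tokens and depth $L$, recovering one top-$k$ hyperedge with worst-case error below $1/2$ requires $\Omega(N^{1+2^{-O(L)}})$ scalar messages and updates, although the ViC block needs only $O(N)$ operations. For a budget of $\lambda N$ with $\log^4N\le\lambda\le N$, the optimal depth is $\Theta(1+\log(\log N/\log\lambda))$. The proof extends Valiant's lower bound for parallel comparisons to circuits with piecewise analytic gates and unrestricted linear mixing.

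## 1 Introduction

Many visual backbones exchange information by summing messages along the edges of a graph. Hypergraph backbones add relations that join many tokens at once. Lei et al. [1] organize them into two stages. Correlation Induction builds hyperedges from the input, and Correlation Propagation sends messages through them. In their Vision Correlator (ViC), an anchor scores all $N$ tokens and keeps the top $k$.

The motivation for this design is that pairwise networks of comparable scale cannot do the same. However, the irreducibility theorem of [1] compares single layers on a fixed vertex set, with no auxiliary vertices or edge attributes. These restrictions matter, because pooling over a fixed hyperedge becomes pairwise once the hyperedge is treated as a vertex. The natural place to look for a more robust advantage is therefore the induction stage, whose analysis is left open in [1, Remark A.14].

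This paper provides that analysis. We prove that *sum-aggregating pairwise networks with piecewise analytic maps need polynomially more than linear cost, at every fixed depth, to induce a single top-$k$ hyperedge on all inputs*. At cost $N\operatorname{polylog}N$, depth $\Theta(\log\log N)$ is necessary and sufficient.

The difficulty is that a network can do much more than compare scores. It can sum nonlinear features of all tokens, multiply the results, divide by tiny gaps and extract digits. A single number, such as $\prod_{i<j}(x_i-x_j)$, can react to every possible tie. We show that these abilities reduce the required depth by at most a constant factor.

Our contributions are the following:

- We prove a super-linear lower bound for top-$k$ induction that allows any fixed depth, auxiliary vertices, edge attributes, discrete routing and constant error. It applies to a complete ViC block.
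- We match its depth with a static network of constant width, for all budgets from $N\log^4N$ to $N^2$.
- We derive the lower bound from a general theorem on real circuits with unrestricted linear maps. This theorem also covers exact computation of the maximum and the median with any piecewise analytic activation.

## 2 Related Work

### 2.1 Expressiveness of Pairwise and High-order Networks

Jiang et al. [2] give an expressivity hierarchy for networks on a given hypergraph, and Bu et al. [3] examine whether high-order information explains empirical gains. Wagstaff et al. [4] show that one continuous sum-pooling step needs dimension $N$ to represent the maximum. For Transformers, lower bounds are known for one layer [5, 6], for finite-precision decoders [7], and through VC dimension in the real-valued case [8]. Our bound counts messages and permits local maps of unlimited size and precision.

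### 2.2 Parallel Selection

Valiant [9] proved that finding the maximum with $\lambda N$ comparisons per round takes $\Omega(\log(\log N/\log\lambda))$ rounds. Matching selection algorithms use expanders [10, 11, 12]. Fich et al. [13] extended the $\log\log N$ bound to parallel machines with arbitrary local operations, but without summation across processors. For ReLU networks, Safran, Reichman and Valiant [14] studied approximation of the maximum, and Safran [15] proved super-linear width bounds for computing it exactly.

The bounds of [9, 15] have better constants than ours, but they rely on comparisons or piecewise linearity. To our knowledge, no earlier bound of this kind covers large sums together with multiplication, softmax, normalization and discontinuous gates.

We borrow three ideas. The shrinking set of undecided inputs comes from Valiant [9]. Counting linearly independent products comes from Shoup and Smolensky [16]. Our upper bound implements Pippenger's selection method [10] on a static graph.

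## 3 Irreducibility of Correlation Induction

For scores $x\in(0,1)^N$ and $1\le k<N$, let $\tau_k(x)\in\{0,1\}^N$ be the incidence vector of the $k$ largest scores, with ties broken by index.

A *pairwise network* sums messages along edges and then updates each vertex, using piecewise analytic maps. Its *cost* is the total number of scalar messages and scalar updates. It is *dynamic* if later graphs and maps may depend on earlier discrete decisions. Appendix A.1 gives the formal definitions.

**Theorem 3.1 (Irreducibility of top-$k$ induction).** *Let $1\le k<N$ and $\varepsilon<1/2$. Suppose that a static or dynamic pairwise network of depth $L$ outputs $\tau_k(x)$ within $\varepsilon$ in every coordinate, for almost every $x\in(0,1)^N$. Then its cost is at least*
$$2^{-11}\,N^{\,1+900^{-L}/2}.$$
*The same bound holds if one of its outputs is exactly the $k$-th largest score, or exactly the sum of the $k$ largest scores.*

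For $k\ge2$, a ViC block with one anchor and three channels outputs exactly $\tau_k$ (Proposition A.8). Linear-time selection [17] evaluates this block in $O(N)$ operations. Theorem 3.1 therefore separates the full induction and propagation map from constant-depth pairwise networks of cost $N^{1+o(1)}$.

**Theorem 3.2 (Optimal depth).** *Let $N$ be sufficiently large, $1\le k<N$, and $\log^4N\le\lambda\le N$. The least depth of a pairwise network of cost at most $\lambda N$ that outputs $\tau_k$ is*
$$\Theta\Big(1+\log\frac{\log N}{\log\lambda}\Big),$$
*with absolute constants. A static network of constant width attains this depth.*

## 4 Methodology

### 4.1 Overview of the Proof

We find an input whose $k$-th and $(k+1)$-th largest scores are tied, and near which the whole network is analytic. The hyperedge jumps at this input, so the network fails nearby.

We begin with all scores tied and split the tie into smaller ties at each layer. A gate can be kept analytic whenever the remaining ties do not lower the rank of its arguments. If too many ties lower some rank, then a product of Jacobian determinants vanishes on many hyperplanes $x_i=x_j$. A dimension count shows that a small, shallow circuit cannot produce such a product.

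Following only one tie would lose a factor proportional to the depth in the exponent at every step. To obtain the tight bound, we follow all ties in a tree. Its branches concern different inputs, but an algebraic argument merges them into one circuit in which early layers are counted only once.

### 4.2 Instantiations

With feature dimensions, neighborhood sizes and numbers of global tokens all $N^{o(1)}$, the following layers have cost $N^{1+o(1)}$ in our model:

- convolution, and windowed or sparse softmax attention;
- max aggregation over such neighborhoods, by sending neighbors to separate coordinates;
- linear attention, virtual nodes and soft hyperedges, through auxiliary vertices;
- hashing and token-choice routing, through discrete decisions.

Hence, for large $N$, no constant-depth combination of these layers reproduces top-$k$ induction.

## 5 Conclusion

We determined, up to constant factors, the depth that sum-aggregating piecewise analytic networks need to induce a top-$k$ hyperedge. The result gives anchor-based hypergraphs a worst-case advantage at comparable scale that survives depth, auxiliary vertices and edge attributes. Since the bound is the same for every $k$, this advantage comes from selecting the hyperedge and does not depend on its size.

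# Appendix

## A Proof of the Lower Bound

### A.1 Formal setup

**Definition A.1 (Piecewise analytic function).** A function $g:\mathbb R^a\to\mathbb R$ is *piecewise analytic* if $\mathbb R^a$ is covered by countably many pieces of the following kind. A piece is the common zero set of finitely many (possibly no) analytic functions on an open set $O$, and $g$ agrees on the piece with a function analytic on $O$.

This class contains that of [18]. It includes finite programs built from arithmetic, roots, $\exp$, $\log$, trigonometric functions, GELU, ReLU, comparisons and rounding.

**Definition A.2 (Pairwise network).** A *pairwise network* of depth $L\ge1$ and width $w$ has a finite vertex set $W\supseteq[N]$. Token $v$ starts in the state $h_v^0=(x_v,0,\dots,0)\in\mathbb R^w$, and auxiliary vertices start at $0$. Layer $t$ has a set $E_t$ of directed edges and computes
$$h_v^t=\eta_v^t\Big(h_v^{t-1},\sum_{u:(u,v)\in E_t}\mu_{uv}^t(h_v^{t-1},h_u^{t-1})\Big).$$
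Every coordinate of $\mu^t_{uv},\eta_v^t:\mathbb R^{2w}\to\mathbb R^w$ is piecewise analytic. The output at $v$ is the first coordinate of $h_v^L$. The *cost* is $w\sum_{t=1}^L(|W|+|E_t|)$.

In a *dynamic* network, some integer-valued coordinates are declared labels. The edges and maps of a layer may depend arbitrarily on all labels of earlier layers, and the cost is maximized over inputs.

**Definition A.3 (Adaptive circuit).** An *adaptive circuit* of depth $D$ and load $\lambda$ has $N$ inputs and $D$ layers of at most $\lambda N$ gates each. A gate applies a piecewise analytic function to at most $\lambda$ *arguments*. Each argument is an arbitrary affine combination of the inputs and of the outputs of earlier layers. Some integer-valued gates are declared *tests*. The description of a layer may depend arbitrarily on the values of all tests in earlier layers.

**Definition A.4 (Flat, rank, and regular gate).** The *flat* of a partition of $[N]$ is the subspace of vectors that are constant on each block. Let $\varphi$ be an analytic map on an open ball $U\subseteq\mathbb R^N$, and let the flat $\Delta$ meet $U$. We write $\operatorname{rk}_\Delta\varphi$ for the maximum rank of the differential of $\varphi|_{\Delta\cap U}$, and $\operatorname{rk}\varphi$ when $\Delta=\mathbb R^N$.

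A gate is *regular* on $U$ if its arguments are analytic on $U$ and its output equals $\gamma\circ\pi$ there. Here $\pi$ is a subtuple of its arguments, and $\gamma$ is analytic on an open set containing $\pi(U)$.

We repeatedly use the identity principle: an analytic function on a connected open set is zero if it vanishes on a set of positive measure.

### A.2 Two lemmas

**Lemma A.5 (Preserved rank gives regularity).** *Let a gate apply $g$ to arguments $\varphi$ that are analytic on a ball $U$. Suppose that $\operatorname{rk}_\Delta\varphi=\operatorname{rk}\varphi$. Then every nonempty relatively open set $\Omega\subseteq\Delta\cap U$ contains the center of a ball of $\mathbb R^N$ on which the gate is regular.*

*Proof.* Let $\rho$ be the common rank. If $\rho=0$, the gate is constant. Otherwise, the identity principle gives a point $y\in\Omega$ and a subtuple $\pi$ of $\rho$ arguments such that $\pi|_\Delta$ is a submersion at $y$. Near $y$, the map $\varphi$ has constant rank $\rho$. Hence $\varphi=\iota\circ\pi$ on a neighborhood $U'$ of $y$, with $\iota$ analytic. Moreover, $\pi(\Omega\cap U')$ contains a ball $B\subseteq\mathbb R^\rho$.

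Some piece of $g$, with ambient open set $O$, has a preimage under $\iota$ of positive measure in $B$. Its equations therefore hold identically on some component $B'$ of $B\cap\iota^{-1}(O)$. Thus $\gamma=g\circ\iota$ is analytic on $B'$. Any point of $\Omega\cap U'$ that $\pi$ maps into $B'$ has the required property. □

For a nonzero complex polynomial $P$ in variables $(z_i)_{i\in I}$, define the space of rational functions
$$\mathcal H_j(P)=\operatorname{span}_{\mathbb C}\{\partial_j\partial_i\log P:\ i\in I\}.$$
A product of spaces means the span of all products with one factor from each space.

**Lemma A.6 (Many linear factors give many independent products).** *Let $J\subseteq I$, and let $A_j\subseteq I\setminus J$ for each $j\in J$. Suppose that the lowest-degree homogeneous part of $P$ is divisible by $z_j-z_a$ for all $j\in J$ and $a\in A_j$. Then*
$$\dim\prod_{j\in J}\mathcal H_j(P)\ \ge\ \prod_{j\in J}|A_j|.$$

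*Proof.* First assume that $P$ itself has these factors. We use induction on $|J|$, the empty product being $\mathbb C$. Fix $j\in J$, and put
$$\mathcal W=\prod_{j'\in J\setminus\{j\}}\mathcal H_{j'}(P),\qquad K=\prod_{j'\in J\setminus\{j\}}|A_{j'}|.$$

For $a\in A_j$, write $P=(z_j-z_a)^{m_a}P_a$ with $m_a\ge1$ maximal. Let $P_a'\ne0$ be the restriction of $P_a$ to the hyperplane $z_j=z_a$. It retains the prescribed factors for all $j'\ne j$.

For these $j'$ we have $\partial_{j'}\log P=\partial_{j'}\log P_a$. So the elements of $\mathcal W$ have no pole along the hyperplane. By the chain rule, the restriction of $\mathcal H_{j'}(P)$ contains $\mathcal H_{j'}(P_a')$. By induction, $\mathcal W$ has a subspace $\mathcal W_a$ of dimension $K$ on which restriction is injective.

Put $H_a=\partial_j\partial_a\log P$. Then
$$H_a=\frac{m_a}{(z_j-z_a)^2}+\partial_j\partial_a\log P_a,$$
whereas $H_b$ has no pole along $z_j=z_a$ for $b\in A_j\setminus\{a\}$. Suppose that $\sum_aH_af_a=0$ with $f_a\in\mathcal W_a$. Multiplying by $(z_j-z_a)^2$ and restricting to $z_j=z_a$ gives $f_a=0$. Hence $\dim(\mathcal H_j(P)\mathcal W)\ge|A_j|K$.

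In general, let $P^\circ$ be the lowest-degree part of $P$. Wherever $P^\circ(z)\ne0$,
$$\epsilon^2(\partial_j\partial_i\log P)(\epsilon z)\longrightarrow\partial_j\partial_i\log P^\circ(z)\qquad(\epsilon\to0).$$
Independence of finitely many products for $P^\circ$ is witnessed by a nonzero determinant of point evaluations. This determinant stays nonzero for small $\epsilon$, so the corresponding products for $P$ are independent. □

### A.3 Every small shallow circuit is analytic at some tie

**Theorem A.7 (Analyticity at a selection boundary).** *Consider an adaptive circuit of depth $D\ge1$ and integer load $\lambda\ge1024$, where $N\ge\lambda^{2\cdot30^D}$. For every $1\le k<N$, there is an open ball in $(0,1)^N$ on which all tests are constant and all gates are analytic, and at whose center the $k$-th and $(k+1)$-th largest coordinates are equal.*

*Proof.* Put $\Lambda_t=\lambda^{30^t}$. We build a rooted tree, one level per layer. Each node $\nu$ has a *class* $S_\nu\subseteq[N]$ with $|S_\nu|\ge2$ and an open ball $U_\nu$. Both are contained in those of its parent. Classes on the same level are disjoint. Let $\Delta_t$ be the flat whose non-singleton blocks are the classes of level $t$. We maintain three properties.

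1. Level $t$ has at most $\Lambda_t$ nodes, and their classes have total size $n_t\ge N/8^t$.
2. For $\nu$ on level $t$, the center of $U_\nu$ lies in $\Delta_t$. On $U_\nu$, the tests of layers $1,\dots,t$ are constant and the gates of these layers are regular.
3. Each coordinate outside $S_\nu$ is either above all coordinates of $S_\nu$ throughout $U_\nu$, or below all of them throughout $U_\nu$. The number $u_\nu$ of those above satisfies $1\le k-u_\nu\le|S_\nu|-1$.

The root has class $[N]$ and the ball of radius $1/2$ around $(1/2,\dots,1/2)$. Any node on level $D$ proves the theorem.

Suppose that level $t<D$ has been built, and call its nodes *leaves*. By property 2, layer $t+1$ has a fixed description on each leaf ball, and its arguments are analytic there. A *pending gate* is a leaf together with one of its gates in layer $t+1$. There are at most $\Lambda_t\lambda N$ pending gates.

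Call a flat $\Delta\supseteq\Delta_t$ *admissible* if $\operatorname{rk}_\Delta\varphi=\operatorname{rk}\varphi$ for the arguments $\varphi$ of every pending gate. The flat $\mathbb R^N$ is admissible, and so is every flat containing an admissible flat.

**Step 1: greedy tying.** Put $q=\Lambda_t^{29}$. In each leaf class, choose $q$ elements as representatives, or all elements if there are fewer. Start from the partition into singletons. Repeatedly merge a non-representative singleton into the block of a representative of its own class, provided that the flat stays admissible.

Let $\Delta$ be the flat when no further merge is possible. Let $R$ be the set of non-representatives in leaf classes that are still singletons. Steps 2–4 prove that
$$|R|\le n_t/2. \tag{1}$$

Suppose that (1) fails. Use one coordinate $z_i$ per block on $\Delta$. For each $j\in R$ and each of the $q$ representative blocks $a$ in its class, the *wall* $\{z_j=z_a\}\subset\Delta$ is not admissible. Assign to each of these $q|R|$ walls a pending gate whose rank drops on it. Every wall contains $\Delta_t$.

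**Step 2: from rank drops to vanishing determinants.** Consider a pending gate $g$ whose arguments have rank $\rho\ge1$. Choose arguments $\varphi_1,\dots,\varphi_\rho$ that have rank $\rho$ on $\Delta$. For parameters $\theta=(\theta_i)$, define
$$\xi_b=\sum_i\theta_i^{\,b}\,\partial_i,\qquad Q_g(\theta;z)=\det\big(\xi_b\varphi_c(z)\big)_{b,c=1}^{\rho}. \tag{2}$$
This is a polynomial in $\theta$ of degree at most $\lambda^2$. For distinct $i_1,\dots,i_\rho$, the coefficient of $\theta_{i_1}\theta_{i_2}^2\cdots\theta_{i_\rho}^\rho$ is the corresponding Jacobian minor. Hence $Q_g\not\equiv0$.

Suppose that the wall $z_j=z_a$ is assigned to $g$ and that $\theta_j=\theta_a$. Then every $\xi_b$ is tangent to the wall, so $Q_g(\theta;\cdot)$ vanishes on the wall.

Call this wall *exceptional* if $Q_g$ becomes identically zero under the substitution $\theta_j=\theta_a$. Exceptional walls give distinct linear factors, so each gate has at most $\lambda^2$ of them. Since $|R|>N/(2\cdot8^t)$, their total number is at most $\lambda^3\Lambda_tN\le q|R|/2$.

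Choose the $\theta_i$ independently and uniformly from $\{1,\dots,2\lambda^2\}$. Call a wall *captured* if $\theta_j=\theta_a$ and its assigned gate has $Q_g(\theta;\cdot)\not\equiv0$. By the Schwartz–Zippel lemma, a non-exceptional wall is captured with probability at least $1/(4\lambda^2)$. Fix a choice of $\theta$ that captures at least $q|R|/(8\lambda^2)$ walls.

Let $A_j$ be the set of $a$ for which $z_j=z_a$ is captured. Since $|A_j|\le q$, there is a set $J\subseteq R$ with
$$n:=|J|\ge\frac{|R|}{16\lambda^2}\ge\frac{N}{32\cdot8^t\lambda^2},\qquad |A_j|\ge\frac q{16\lambda^2}\quad(j\in J). \tag{3}$$

For each leaf $\nu$, let $\Psi_\nu$ be the product of its functions $Q_g(\theta;\cdot)$ that are not identically zero. This is a nonzero analytic function on $\Delta\cap U_\nu$. It vanishes on every captured wall assigned to a gate of $\nu$.

**Step 3: merging the branches.** The functions $\Psi_\nu$ live on different balls. We replace them by polynomials computed by a single circuit. Nodes with no descendant on level $t$ are ignored.

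Let $d_\nu$ be the least order of vanishing of $\Psi_\nu$ at a point of $\Delta_t\cap U_\nu$. It is attained on a dense open subset of $\Delta_t\cap U_\nu$. Put $r=1+\max_\nu d_\nu$.

For each node on a level $\ell\in\{1,\dots,t\}$ and each gate of its layer $\ell$, fix the representation $\gamma\circ\pi$ from property 2. A *model* assigns to each such pair a complex polynomial in the arguments $\pi$, of degree at most $r$ and without constant term.

Given a model and a leaf $\nu$, evaluate the layers along the path from the root to $\nu$ on the input $z\in\Delta\otimes\mathbb C$. Use the assigned polynomials as gates, and keep only the linear parts of the affine combinations. Formula (2), applied to the same factors that make up $\Psi_\nu$, then defines a polynomial $\widetilde\Psi_\nu(z)$.

Call the model *good at $\nu$* if $\widetilde\Psi_\nu$ has order exactly $d_\nu$ at $0$ and its lowest-degree part vanishes on the captured walls of $\nu$. This is a constructible condition on the coefficients of the model, that is, a Boolean combination of polynomial equations.

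For any node $\nu$ and $y\in U_\nu$, consider the gates on the path from the root to $\nu$. Let $c_\nu(y)$ list the Taylor coefficients, up to degree $r$, of their increments
$$u\longmapsto\gamma(\pi(y)+u)-\gamma(\pi(y)).$$
The map $c_\nu$ is analytic on $U_\nu$.

*Claim. For all $y$ in a dense open subset of $\Delta_t\cap U_\nu$, the list $c_\nu(y)$ extends to the subtree of $\nu$ so that the model is good at all leaves of this subtree.*

We argue from the leaves upward. At a leaf, the coefficients $c_\nu(y)$ make $\widetilde\Psi_\nu(z)$ agree with $\Psi_\nu(y+z)$ through degree $r-1\ge d_\nu$. The walls are linear subspaces containing $y$. So every homogeneous part of $\Psi_\nu(y+z)$ vanishes on the captured walls of $\nu$. The claim follows at all points of order $d_\nu$.

Now let $\kappa$ be a child of $\nu$. Let $X_\kappa$ be the set of coefficient lists on the path to $\nu$ that have a good extension to the subtree of $\kappa$. By Chevalley's theorem, projections of complex constructible sets are constructible. Thus $X_\kappa$ is a finite union of sets of the form $\{f_1=\dots=f_m=0,\ f_0\ne0\}$, with polynomials $f_i$.

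By induction, $c_\nu(y)\in X_\kappa$ on a nonempty open subset of $\Delta_t\cap U_\kappa$. One member of the union therefore contains $c_\nu(y)$ for a set of $y$ of positive measure in $\Delta_t$. For this member, the identity principle gives $f_i\circ c_\nu\equiv0$ on the whole convex set $\Delta_t\cap U_\nu$ for $i\ge1$, while $f_0\circ c_\nu\not\equiv0$. Hence $c_\nu(y)\in X_\kappa$ on a dense open subset of $\Delta_t\cap U_\nu$.

Intersect these subsets over the children of $\nu$. Different children extend the list by disjoint sets of coefficients, so their extensions can be combined. This proves the claim.

At the root, we obtain one model that is good at every leaf. The polynomial $P=\prod_\nu\widetilde\Psi_\nu$ is nonzero, and its lowest-degree part vanishes on all captured walls. Lemma A.6 and (3) give
$$\dim\prod_{j\in J}\mathcal H_j(P)\ge\Big(\frac q{16\lambda^2}\Big)^{n}. \tag{4}$$

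**Step 4: counting products.** The model is one polynomial circuit, with at most $\Lambda_\ell\lambda N$ gates in layer $\ell\le t$. Alongside each gate, compute its derivatives in the directions $\xi_1,\dots,\xi_\lambda$. Each derivative is a polynomial in the arguments of the gate and their derivatives, so it fits in the same layer. Add a final layer whose gates are the logarithms of the determinants that make up $P$. Their sum is $\log P$. We use only derivatives of these logarithms, which are rational.

Every gate now has at most $2\lambda^2$ arguments. It thus has at most $6\lambda^4$ first and second partial derivatives with respect to its arguments. Regard these as functions of $z$, and call them the *generators* of its layer. Layer $\ell\le t+1$ has at most
$$G_\ell=12\lambda^6\Lambda_{\min(\ell,t)}N$$
generators.

By the chain rule, every $\partial_j\partial_i\log P$ is a linear combination, with constant coefficients, of products containing at most two generators from each layer. A product of $n$ such derivatives uses at most $2n$ generators from each layer. Therefore, using (3),
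$$\dim\prod_{j\in J}\mathcal H_j(P)\le\prod_{\ell=1}^{t+1}\binom{G_\ell+2n}{2n}\le\prod_{\ell=1}^{t+1}\Big(e+\frac{eG_\ell}{2n}\Big)^{2n}\le\prod_{\ell=1}^{t+1}\big(\lambda^{9+t}\Lambda_{\min(\ell,t)}\big)^{2n}. \tag{5}$$
The last step uses $G_\ell/(2n)\le192\cdot8^t\lambda^8\Lambda_{\min(\ell,t)}$ and $\lambda\ge1024$.

Compare (4) with (5), taking $n$-th roots and logarithms to base $\lambda$. This gives
$$29\cdot30^t-3\le2(t+1)(9+t)+2\Big(30^t+\sum_{\ell=1}^t30^\ell\Big)\le24\cdot30^t,$$
which is false. This proves (1).

**Step 5: building the next level.** By (1), the representative blocks contain at least $n_t/2$ elements. There are at most $q\Lambda_t=\Lambda_{t+1}$ such blocks. From a block of size $m$, retain $\lfloor m/2\rfloor$ elements as a class of level $t+1$, provided that this number is at least two. All other elements become singletons.

The resulting flat $\Delta_{t+1}$ contains $\Delta$, so it is admissible. Since $N\ge\Lambda_{t+1}^2$, we have $n_t\ge12\Lambda_{t+1}$. Hence
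$$n_{t+1}\ge\frac{n_t}4-\frac32\Lambda_{t+1}\ge\frac{n_t}8,$$
which gives property 1.

Let $S_\kappa\subseteq S_\nu$ be a new class, and put $p=\max(0,\,k-u_\nu-|S_\kappa|+1)$. Then
$$p\le|S_\nu\setminus S_\kappa|,\qquad 1\le k-u_\nu-p\le|S_\kappa|-1.$$
Inside $S_\nu$, the singletons are at least as numerous as the elements of all new classes together. So some union of blocks in $S_\nu\setminus S_\kappa$ has exactly $p$ elements: take whole classes while they fit, and finish with singletons.

All coordinates in $S_\nu$ are equal at the center of $U_\nu$. There is therefore a nonempty relatively open subset of $\Delta_{t+1}\cap U_\nu$ on which these $p$ coordinates lie above $S_\kappa$ and the rest of $S_\nu\setminus S_\kappa$ lies below. Apply Lemma A.5 inside this subset, successively for each pending gate of $\nu$. We obtain a ball $U_\kappa\subseteq U_\nu$, centered on $\Delta_{t+1}$, on which all these gates are regular and the strict inequalities persist. The tests among them are continuous and integer-valued, hence constant. Properties 2 and 3 follow. □

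**Proof of Theorem 3.1.** Let the network have cost $T$, so that $T\ge wN$. Each coordinate of a message or update is a gate with $2w$ arguments, and sums of messages are affine combinations. The network is thus an adaptive circuit of depth $2L$ and load $\lambda=\lceil1024\,T/N\rceil\le2^{11}T/N$.

If $T$ is below the stated bound, then $\lambda^{2\cdot900^L}\le N$, and Theorem A.7 gives a ball on which all outputs are analytic. Let $i$ be a token tied for the $k$-th place at its center. Arbitrarily near the center, there are open sets on which $\tau_k(x)_i=1$ and open sets on which $\tau_k(x)_i=0$. A continuous output cannot be within $\varepsilon<1/2$ of both values almost everywhere on these sets.

Likewise, the $k$-th largest score agrees with two different linear functions on open subsets of the ball, and so does the top-$k$ sum. Neither is analytic on the ball. □

### A.4 Connection to the ViC block

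We recall the block of [1] with one anchor and $k_{\rm loc}=1$, where the nearest neighbor of a token is the token itself. Topological injection then leaves the features unchanged. The anchor selects the $k$ highest-scoring tokens and averages their features into $h$, with softmax weights $\omega_j$ on the scores. Token $i$, with feature $X_i$, outputs $\phi([X_i\mid d])$. Here $d=\max(0,h-X_i)$ channel-wise if $i$ is selected, and $d=0$ otherwise.

**Proposition A.8 (A ViC block outputs its own hyperedge).** *Let $2\le k<N$. There is such a block, with three channels and a ReLU map $\phi$, that outputs $\tau_k(x)$ on the tokens $X_i=(x_i,-i,i^2)$ for all $x\in(0,1)^N$. Hence Theorem 3.1 applies to every pairwise network that approximates this block within $\varepsilon<1/2$ on these inputs.*

*Proof.* The anchor $(\sqrt3,0,0)$ gives the scores $x_i$. Set $\phi=\min(1,\,8Nd_2+4d_3)$. An unselected token outputs $0$. For a selected token $i$,
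$$d_3+2Nd_2\ge\Big(\sum_j\omega_jj^2-i^2\Big)+2i\Big(i-\sum_j\omega_jj\Big)=\sum_j\omega_j(j-i)^2\ge1-\omega_i.$$
Since $k\ge2$ and the scores lie in $(0,1)$, we have $1-\omega_i\ge1/(1+e)>1/4$. So the token outputs $1$. The last two channels are constants, which a pairwise network can absorb into its local maps. □

## B A Matching Construction

The lower bound in Theorem 3.2 follows from Theorem 3.1, which gives $900^L\ge\log N/(24\log\lambda)$, together with $L\ge1$. We now prove the upper bound.

A graph is *$a$-expanding* if any two disjoint sets of $a$ vertices are joined by an edge. Induced subgraphs inherit this property. The following lemma is due to Pippenger [10], and we include a proof for completeness.

**Lemma B.1 (One round of comparisons).** *Compare $m$ distinct keys along an $a$-expanding graph, where $a\ge2$. For any rank $k'$, all but $O(a\log a)$ keys are then known to lie strictly above or strictly below the $k'$-th largest key.*

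*Proof.* Put $r=\lceil\log_2a\rceil$. Let $X$ be the set of undecided keys more than $a$ places below the target. By symmetry, it suffices to show that $|X|<6a(r+1)$. Otherwise, take blocks $X_0<\dots<X_r$ in $X$, each of size $6a$.

Set $Y_r=X_r$. Given $Y_{j+1}\subseteq X_{j+1}$ of size at least $5a$, write $\Gamma(Z)$ for the neighbors in $Y_{j+1}$ of a set $Z\subseteq X_j$. If $|Z|\ge a$, then $|\Gamma(Z)|>4a$. Choose a maximal $Z$ with $|Z|\le a$ and $|\Gamma(Z)|\le2|Z|$, and put $Y_j=X_j\setminus Z$.

Every nonempty $Z'\subseteq Y_j$ with $|Z'|\le a$ has $|\Gamma(Z')|>2|Z'|$. Indeed, otherwise $Z\cup Z'$ has at most $2|Z\cup Z'|\le4a$ neighbors. It then has fewer than $a$ elements, contradicting maximality.

Thus a key in $Y_0$ reaches at least $a$ keys of $Y_r$ by increasing paths. Fewer than $a$ of the top $k'+a$ keys lack a neighbor among these. The starting key is therefore known to lie below more than $k'$ keys, contradicting its membership in $X$. □

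**Proof of the upper bound in Theorem 3.2.** Put $B=\lambda N/\log N$. The key of a token consists of its score and its index. One auxiliary vertex, the controller, stores all comparison outcomes as the binary digits of an integer. This integer determines the undecided tokens and the rank of the target among them. We proceed in stages. Each stage has a fixed bound $m$ on the number of undecided tokens, and initially $m=N$.

**Step 1: the graphs of a stage.** Introduce $2m$ auxiliary slots, and join each token to $d=\lceil2\log_2N\rceil+3$ random slots. Hall's condition fails for some set of at most $m$ tokens with probability at most $\sum_{j\ge1}(2N^22^{-d})^j<1$. Fix a choice for which every such set can be matched to distinct slots.

If $m^2\le B$, join all pairs of slots. Otherwise, put $a=\lceil m^2\log N/B\rceil$ and connect the slots by an $a$-expanding graph with $O(B)$ edges. A random graph with edge probability $\min(1,6\ln N/a)$ provides one, by a union bound over pairs of $a$-sets.

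**Step 2: the layers of a stage.** Four layers of constant width suffice.

1. The controller broadcasts its integer to the tokens.
2. Each undecided token sends its key to its matched slot and zero along its other edges.
3. Each edge between occupied slots compares their keys. It sends the outcome, multiplied by a power of two reserved for that edge, to one endpoint.
4. The slots send their sums to the controller.

Decoding the integer and choosing the matching are finite lookups, so they are piecewise analytic. All graphs are static.

**Step 3: depth and cost.** A stage with $m^2\le B$ determines $\tau_k$, and one more broadcast delivers it. Otherwise, Lemma B.1 gives the next bound $m'\le cm^2\log^2N/B$, for an absolute constant $c$.

The quantity $\sigma=B/(cm\log^2N)$ is therefore at least squared in each stage. Initially $\sigma=\lambda/(c\log^3N)\ge\lambda^{1/5}$, and always $\sigma\le N^2$. Hence there are $O(1+\log(\log N/\log\lambda))$ stages.

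The network has $O(N)$ vertices and $O(B)$ edges per layer. Its cost is $O(B\log\log N)$, which is at most $\lambda N$ for large $N$. □

## C Discussion

**Advantages.** The lower bound places no limit on weights, precision or the size of the local maps, and it assumes no weight sharing. Theorem A.7 also leaves linear maps free of charge. It therefore applies to dense token mixing and to fully connected networks, where it bounds the number of neurons needed for exact selection.

**Scope and limitations.**

- Some regularity of the local maps is necessary. With arbitrary functions, interleaving digits lets one sum carry all scores.
- Aggregation is by summation, as in the pairwise model of [1]. An exact maximum over a large neighborhood, or a global nearest-neighbor search, must be computed by the network. We do not know whether the bound persists for $k=N/2$ when large maxima are primitives.
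- The bound does not exclude dense pairwise layers. With $N^2$ messages, one layer can count all ranks.
- The result concerns deterministic networks and worst-case inputs. The inputs on which a small network fails contain an open set, but it may have very small measure. Randomized comparison algorithms select in constantly many rounds [19].
- The construction in Appendix B uses large lookup tables and long integers. It shows that the lower bound is tight in this model and is not proposed as an architecture.
- The results are asymptotic, and the constant $900$ has not been optimized.
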